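# Generalizing the Kelly Strategy to Arbitrary Increasing Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viswanathan [1] solved the biased-coin game of Haghani and Dewey [2] for a player with extraneous wealth and a concave, differentiable utility. The optimal strategy then depends only on the number of heads, and for $f$ flips it is calculated on a recombining tree of size $O(f^2)$. This note removes concavity, differentiability and continuity. Path independence now fails, and we determine its price. Suppose each head count may end in at most $M$ different wealths. For $M=1$, the worst-case loss is of order $f^{-1/2}$ times the range of the utility. For $2\le M<\binom f{\lfloor f/2\rfloor}$, the factor is $p^f2^{-M+O(\log M)}$, where $p$ is the probability of heads, and a graph of size $O(Mf^2)$ suffices. A utility with $K$ concave pieces is solved exactly on a graph of size $O(Kf^2)$. Finally, an error of $\varepsilon p^f$ times the range is achieved with effort polynomial in $f$ and $1/\varepsilon$, while an error of $2^{-f^\gamma}p^f$ times the range is NP-hard to achieve for every $\gamma>0$.

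## 1 Setup

A player starts with game wealth 1 and faces $f\ge1$ flips of a coin with probability $p\in(1/2,1)$ of heads. Before each flip the player stakes a proportion $b\in[0,1]$ of the game wealth on heads, at even odds. The aim is to maximize $E[F(w+g_{\rm final})]$, where $w$ is extraneous wealth. Put
$$q=1-p,\qquad \theta=1-q/p,\qquad N=2^f .$$

We assume only that $F$ is real-valued, nondecreasing and nonconstant on $[w,w+N]$. Write
$$U(x)=F(w+x)-F(w),\qquad \Delta=U(N),\qquad V=\sup E[U(g_{\rm final})].$$
Staking everything at every flip earns $p^f\Delta$. Hence $p^f\Delta\le V$, and an error of $\varepsilon p^f\Delta$ is in particular a relative error of at most $\varepsilon$.

There are $n_j=\binom fj$ paths with $j$ tails, each of probability $p_j=p^{f-j}q^j$. They form *class $j$*. The *rank* of a strategy is the largest number of different final wealths within one class. The strategies of [1] have rank one. Let $V_M$ be the supremum of $E[U(g_{\rm final})]$ over strategies of rank at most $M$, and let
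$$L(f,M)=\sup_U\frac{V-V_M}{\Delta}.$$

**Theorem 1.**

(a) *$L(f,1)=\max_j\,(n_j-1)p_j$. For fixed $p$, this is asymptotic to $(2\pi pqf)^{-1/2}$.*

(b) *Let $2\le M<\max_jn_j$, and let $J$ be the least index with $n_J>M$. Then*
$$\frac{\theta}{3}\,2^{-M}p_J\ \le\ L(f,M)\ \le\ 64M\,2^{-M}p_J .$$

(c) *For every $U$ and $M\ge2$, some strategy of rank at most $M$ earns at least $V-80M2^{-M}p^f\Delta$, and its game tree folds into a graph with at most $(2M+1)(m+2)$ nodes after $m$ flips.*

For $M\ge\max_jn_j$ the rank is no restriction. In (b) we have $J\le f/2$, so $2^{J-1}\le n_{J-1}\le M$ and
$$(q/p)\,M^{-\log_2(p/q)}\,p^f\le p_J\le p^f.$$
Thus, for fixed $p$, $L(f,M)=p^f2^{-M+O(\log M)}$ uniformly in $f$.

Several ingredients are classical. Optimizing over final wealths is the method of Pliska [3] and Cox and Huang [4]. Path independence was studied by Cox and Leland [5], and the sorting of final wealths by Dybvig [6]. Breiman [7] solved the problem of reaching a goal by a deadline. Reichlin [8] relates a general nonconcave problem to its concave envelope.

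The closest earlier error bound comes from Shapley–Folkman rounding of the concave-envelope solution [9]. It sacrifices one path, and so loses at most $p^f\Delta$. Exponential smallness in $f$ is therefore not new. The contribution here is what happens below that one-path error: the decay in $M$, its matching lower bound, and the algorithm of Section 6.

The closest result on decay with sparsity is that of Kuhlmann, Oertel and Weismantel [10]. They approximate solutions of $Ax=b$ by sparse integer vectors, with an error in $b$ that falls exponentially in the size of the support. Here the class sizes must be met exactly and the budget may not be exceeded, so all the error has to fall on the objective.

## 2 Convenient notation

An *item* is a pair $(j,x)$ with $0\le j\le f$ and $x\in[0,N]$. It represents a path of class $j$ ending with wealth $x$. Its *cost* is $x$ and its *value* is $p_jU(x)$.

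A *bundle* is a finite multiset of items. Cost and value are additive, and the *profile* of a bundle lists how many items it has in each class. A *plan* is a bundle of profile $(n_0,\dots,n_f)$. It is *feasible* if its cost is at most $N$.

The distinct items of a plan are its *types*. If class $j$ has $k_j$ types, the plan has rank $\max_jk_j$ and has $\sum_j(k_j-1)$ *splits*. It is *sorted* if every wealth in class $j$ is at least every wealth in class $j+1$, for all $j$.

For a word $u$ in the letters H and T, let $g_u$ and $b_u$ be the wealth and the bet after seeing $u$. As in [1], with $0/0=0$,
$$g_u=\frac{g_{uH}+g_{uT}}2,\qquad b_u=\frac{g_{uH}-g_{uT}}{g_{uH}+g_{uT}}.\tag{1}$$
So every strategy gives a plan of cost $N$, whose value is its expected utility. Since $p_j$ decreases with $j$, any plan can be sorted by permuting its wealths, with no change of cost and no loss of value. The next lemma goes back from plans to strategies.

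**Lemma 1.** *A sorted feasible plan with $s$ splits gives a strategy of the same rank and at least the same value. Its tree folds into a graph with at most $(s+1)(m+2)$ nodes after $m$ flips. All its bets can be calculated in $O((s+1)f^2)$ arithmetic operations.*

*Proof.* Add any unused budget to the single item of class 0. Order the words of length $f$ lexicographically, with H first. Within each class, assign the wealths to the words in decreasing order, and then define wealths and bets by (1). Changing a T to an H never lowers the final wealth. Hence $g_{uH}\ge g_{uT}\ge0$ and $b_u\in[0,1]$.

Call a word a *cut* if its wealth differs from that of the preceding word of its class. There are $s$ cuts. Starting a new block at each cut divides all $N$ words into $s+1$ lexicographic blocks. Within a block, final wealth depends only on the class. Build one recombining tree for each block, giving arbitrary final wealths to the classes absent from it.

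If $u$ is not a prefix of a cut, all its extensions lie in one block, and $g_u,b_u$ can be read from that block's tree. At most $s$ other words of each length remain, and (1) handles them. This gives at most $(s+1)(m+1)+s$ nodes after $m$ flips. Each cut is found from its position in its class in $O(f)$ operations, using Pascal's triangle. ∎

In particular, $V$ is the supremum of the values of feasible plans.

## 3 Exact solution for piecewise concave utility

**Theorem 2.** *Let $U$ be right-continuous. Suppose $[0,N]$ is partitioned into $K$ intervals, possibly single points, on each of which $U$ is concave. Then some optimal plan is sorted and has at most $K-1$ splits.*

*If the partition also contains open intervals on which $U$ is convex, not counted in $K$, the same holds with $K$ splits.*

*Proof.* A nondecreasing right-continuous function is upper semicontinuous, so an optimal plan exists by compactness. Sort it.

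Suppose first that there are no convex intervals. For each class and each interval, replace the wealths of that class in that interval by their mean. This preserves cost and sortedness, and by concavity it loses no value. The occupied pairs (class, interval) form a monotone chain in an $(f+1)\times K$ array. There are therefore at most $f+K$ types, and so at most $K-1$ splits.

Now suppose two items have wealths in convex intervals. Transfer an amount $t$ from one to the other. The value is convex on the open range of $t$ for which both stay in their intervals, and it is upper semicontinuous on the closure of that range. At one endpoint it is therefore at least its value at $t=0$. At that endpoint, fewer items lie in convex intervals.

Repeat until at most one such item remains. Treat its wealth as an additional one-point interval, then sort and average as before. ∎

For $K=1$, Theorem 2 and Lemma 1 recover the path independence and the quadratic tree of [1]. For an S-shaped utility, convex on $(0,c)$ and concave on $[c,N]$, two splits suffice at every horizon. The bound $K-1$ cannot be lowered, as Section 4 shows for $K=2$ and Section 5.3 shows for $K\ge3$.

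A continuous concave $U$ that is not monotone, as allowed in [1], is also covered. Let $c$ be a maximizer. If $c\le1$, never betting is optimal by Jensen's inequality. Otherwise, solve for $U(\min(x,c))$, truncate the final wealths at $c$, and move them towards $c$ by a common proportion until the cost is $N$.

## 4 Example

Take $f=4$ and $p=0.6$, with $U(x)=1$ for $x\ge2$ and $U(x)=0$ otherwise. The budget of 16 pays for eight winning paths. The best choice is the five paths with at most one tail, together with three of the six paths with two tails. Lemma 1 selects HHTT, HTHT and HTTH, and gives:

| History | start | H | T | HH | HT | TH | TT |
|---|---|---|---|---|---|---|---|
| Wealth | 1 | 7/4 | 1/4 | 2 | 3/2 | 1/2 | 0 |
| Bet | 3/4 | 1/7 | 1 | 0 | 1/3 | 1 | 0 |

The bets after HT and TH differ. This strategy earns $V=0.648$, whereas $V_1=0.4752$.

For $f=300$ and $p=0.6$, Theorem 1 gives $L(f,1)\approx0.047$ and $L(f,2)<10^{-65}$.

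## 5 Solution for arbitrary increasing utility

We now prove Theorem 1. For a sorted plan, let $\Delta_j$ be the difference between the largest and smallest values of $U$ in class $j$. Sortedness gives
$$\sum_j\Delta_j\le\Delta.\tag{2}$$

### 5.1 Rank one

In a sorted feasible plan, lower every wealth to the minimum of its class. The result is sorted, feasible and of rank one. The loss is at most $\sum_j(n_j-1)p_j\Delta_j$. With (2) and Lemma 1, this gives the upper bound in (a).

For the lower bound, fix $j\ge1$ and put $t=n_0+\dots+n_j-1$. Let $U$ be the indicator of $x\ge N/t$. An unrestricted strategy can win on all but one of the paths in classes $0,\dots,j$.

A rank-one strategy has sorted final wealths, because its last bet is nonnegative. It cannot afford to win on all of classes $0,\dots,j$, so it wins only within classes $0,\dots,j-1$. It thus loses at least $(n_j-1)p_j$.

The asymptotic formula follows from the local limit theorem for the binomial distribution and $p_j\le p^f$.

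### 5.2 Removing types

Eisenbrand and Shmonin [11] shrink the support of an integer solution by exchanging two subsets with equal sums. Our sums are only nearly equal, and an exchange may have to be repeated exponentially often. We therefore run two exchanges against each other, so that their errors do not accumulate.

**Lemma 2.** *Suppose three distinct sets of types of a feasible plan have the same profile, and their values lie in an interval of length $\delta$. Then there is a feasible plan that uses a proper subset of the original types and loses at most $2\delta$ in value.*

*Proof.* Let $\mu$ be the vector of multiplicities of the types. Subtract the indicator vector of one of the three sets from those of the other two, obtaining $z$ and $z'$. These vectors have entries in $\{-1,0,1\}$ and sum to zero within each class. They are linearly independent, since no three vertices of a cube are collinear.

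Extend cost and value linearly. Let $c,c'$ be the costs of $z,z'$, and let $v,v'$ be their values, so that $|v|,|v'|\le\delta$. Change the signs of $z,z'$ if necessary to have $c,c'\ge0$.

If $c=0$ or $v\le0$, one of $\pm z$ has nonpositive cost and nonnegative value. Add it repeatedly until a multiplicity vanishes, and we are done. The same applies to $z'$. We may therefore assume $c,c',v,v'>0$ and, by symmetry, $v/c\ge v'/c'$.

Consider the vectors $\mu+\alpha z-\beta z'$, starting from $\alpha=\beta=0$. The budget saved is $\sigma=\beta c'-\alpha c$. At each step, increase $\alpha$ by one if $\sigma\ge c$, and otherwise increase $\beta$ by one. Throughout,
$$\alpha,\beta\ge0,\qquad 0\le\sigma\le c+c'.\tag{3}$$

By linear independence no vector is visited twice. Only finitely many positive integer vectors have the prescribed class sums, and each step changes each coordinate by at most one. So we eventually reach a nonnegative vector with a zero coordinate. By (3) it is a feasible plan. Its change in value is
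$$\alpha v-\beta v'\ \ge\ -\frac{v'}{c'}\,\sigma\ \ge\ -\frac{v'c}{c'}-v'\ \ge\ -v-v'\ \ge\ -2\delta .\qquad∎$$

Since no new types appear, Lemma 2 preserves sortedness and increases no $\Delta_j$.

To find the three sets, note that among $Q\ge3$ numbers in an interval of length $\ell$, some three lie within $\ell/\lfloor(Q-1)/2\rfloor\le4\ell/Q$ of each other.

**Reduction A.** *Given $k\ge3$ types in class $j$, some type of that class can be removed at a loss of at most $32k2^{-k}p_j\Delta_j$.*

The values of the $k$ types lie in an interval of length $d=p_j\Delta_j$. If $k=3$ or $d=0$, apply Lemma 2 to three singletons.

Otherwise, choose a uniformly random subset of size $\lfloor k/2\rfloor$. Draws without replacement have nonpositive covariances, so its value has variance at most $kd^2/8$. By Chebyshev's inequality, an interval of length $d\sqrt k$ contains the values of
$$Q\ \ge\ \frac12\binom{k}{\lfloor k/2\rfloor}\ \ge\ \max\Big(3,\frac{2^k}{4\sqrt k}\Big)$$
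such subsets. Three of them lie within $16k2^{-k}d$ of each other, and Lemma 2 applies.

**Reduction B.** *Suppose a sorted plan has $k\ge2$ disjoint pairs of types, each consisting of two consecutive wealths of one class. Then some type can be removed at a loss of at most $8\cdot2^{-k}p^f\Delta$.*

Choose one type from each pair. The resulting $2^k$ sets have the same profile. By (2), their values lie in an interval of length $\sum_jp_j\Delta_j\le p^f\Delta$. Three of them lie within $4\cdot2^{-k}p^f\Delta$ of each other, and Lemma 2 applies.

*The upper bound in (b).* Start from a sorted feasible plan of value arbitrarily close to $V$. Apply Reduction A to all the types of a class, repeatedly, until every class has at most $M$ types. Only classes with $n_j>M$ are affected, and these have $p_j\le p_J$. Within one class each value of $k$ occurs at most once. By (2) the total loss is at most
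$$32\,p_J\Delta\sum_{k>M}k2^{-k}=32(M+2)2^{-M}p_J\Delta\le64M2^{-M}p_J\Delta.$$
Lemma 1 turns the plan into a strategy.

*Part (c).* After any such applications of Reduction A, continue with Reduction B until at most $2M$ splits remain. A plan with $s$ splits has $\sum_j\lfloor k_j/2\rfloor\ge\lceil s/2\rceil$ suitable pairs. The further loss is at most
$$8p^f\Delta\sum_{s>2M}2^{-\lceil s/2\rceil}=16\cdot2^{-M}p^f\Delta.$$
The two reductions together lose at most
$$72M2^{-M}p^f\Delta.\tag{4}$$
Starting within $8M2^{-M}p^f\Delta$ of $V$ and applying Lemma 1 proves (c).

### 5.3 Utilities that require high rank

Fix a class $J\ge1$, a finite set $S$ of positive integers with maximum $A$, an integer $T\ge0$, and $\eta\in[0,\theta/2]$. Put
$$B=(n_0+\dots+n_{J-1})A+T,\qquad u(0)=0,\qquad u(a)=a-\eta\quad(a\in S).$$
The *denomination* of a wealth $x$ is the largest $a\in S\cup\{0\}$ with $a\le Bx/N$. Define $U(x)=u(a)$. This is a nondecreasing step function with $\Delta\le A$.

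The denominations of a feasible plan sum to at most $B$, and every assignment of denominations with such a sum comes from a feasible plan. Let $\sigma$ be $B$ minus this sum. Define the *defect* of the plan as $\sigma+\sum d(j,a)$, summed over its items, where
$$d(j,a)=\begin{cases}\dfrac{p_j}{p_J}\big(u(A)-u(a)\big)-(A-a),&j<J,\\[2mm] a-\dfrac{p_j}{p_J}u(a),&j\ge J.\end{cases}$$
The terms $a$ cancel against $\sigma$, so the defect equals a constant minus $(\text{value})/p_J$.

We have $u(A)-u(a)\ge(1-\eta)(A-a)$ and $(p/q)(1-\eta)-1\ge\theta/2$. Therefore
$$d(j,a)\ge\tfrac\theta2(A-a)\ \ (j<J),\qquad d(J,a)=\eta\,\mathbf 1_{a>0},\qquad d(j,a)\ge\theta a\ \ (j>J).\tag{5}$$

For the lower bound in (b), take $J$ as in the theorem and
$$S=\{1,2,4,\dots,2^{M-1}\},\qquad T=2^M-1,\qquad\eta=\theta/6.$$
Give denomination $A$ to every item of the classes $j<J$, use each member of $S$ once in class $J$, and give zero to all other items. This plan has defect $M\eta$.

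Consider any feasible plan with defect less than $(M+1)\eta$. If $a<A$, then $A-a\ge2^{M-2}\ge(M+1)/3$. So by (5), every item in the classes $j<J$ has denomination $A$.

Suppose there are $k$ nonzero denominations in class $J$ and $k'$ in later classes. Together with $\sigma$ ones, they express $2^M-1$ as a sum of powers of two. Hence $k+k'+\sigma\ge M$. On the other hand, (5) gives $k+2k'+2\sigma<M+1$. It follows that $k=M$ and $k'=\sigma=0$.

These $M$ powers of two are distinct, since otherwise merging two of them would give a shorter expression. As $n_J>M$, class $J$ also contains denomination zero. The plan therefore has rank at least $M+1$.

Consequently $V-V_M\ge\eta p_J$. Dividing by $\Delta\le2^{M-1}$ gives the lower bound in (b), and completes the proof of Theorem 1. ∎

## 6 Efficient calculation

Approximation schemes with relative error $\varepsilon$ are known for monotone stochastic dynamic programs [12]. To guarantee an error below $p^f\Delta$, they need an exponentially small accuracy parameter. A knapsack algorithm applied to the individual paths has $2^f$ items. This section avoids both exponentials.

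For an integer $D\ge1$, let $G=\{0,1/D,2/D,\dots,N\}$ and
$$\omega(D)=\sup_x\big(U(x)-U(\lfloor Dx\rfloor/D)\big).$$
In place of the inverse marginal utility used in [1], let $H(\lambda,I)$ return a maximizer of $U(x)-\lambda x$ over the points of $G$ in an interval $I$. An *operation* is an arithmetic operation, a comparison, a rounding to an integer, or an evaluation of $U$ or $H$.

**Theorem 3.** *For every nondecreasing $U$ and every $\varepsilon\in(0,1)$, a number of operations polynomial in $f$, $1/\varepsilon$ and $\log D$ suffices to find a strategy earning at least*
$$V-\varepsilon p^f\Delta-\omega(D).$$
*The strategy has rank $O(\log(2/\varepsilon))$, and its graph has $O(f^2\log(2/\varepsilon))$ nodes.*

If $U$ is concave or convex on each of $K$ known intervals, binary search implements $H$ with $O(K\log(DN))$ evaluations of $U$.

Suppose in particular that $p$ is rational and that $U$ is right-continuous and piecewise linear with rational data, jumps allowed. Choose $D$ so that $G$ contains all breakpoints and the largest slope divided by $D$ is at most $\varepsilon p^f\Delta$. Then $\omega(D)\le\varepsilon p^f\Delta$, and $D$ and all numbers used below have polynomial length. After halving $\varepsilon$, we obtain error $\varepsilon p^f\Delta$ in time polynomial in $f$, $1/\varepsilon$ and the input length.

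The proof borrows two devices. Keeping the two extreme members of a cell comes from the subset-sum scheme of Kellerer, Mansini, Pferschy and Speranza [13]. Repeated doubling within a narrow window is used by Jansen and Rohwedder [14], and for unbounded knapsack by Bringmann and Cassis [15]. The difficulty here is to keep the rounding error from doubling as well.

### 6.1 Proof of Theorem 3

Scale $U$ so that $p^f\Delta=1$. Every item then has value in $[0,1]$. Use only wealths in $G$, and let $V_G$ be the best value of a feasible plan. Rounding wealths down shows that $V_G\ge V-\omega(D)$. Put
$$E=f(f+2),\qquad \delta=\frac{\varepsilon}{15(E+f+1)},\qquad W=2E+2f+5.$$

**Step 1: a multiplier.** For $\nu\ge0$, let $\phi_j(\nu)=\max_{x\in G}(p_jU(x)-\nu x)$. Let $X(\nu)$ be a rank-one plan using a maximizer in every class. We may take all wealths of $X(0)$ equal to $N$, while all wealths of $X(2D)$ are zero. Bisection therefore finds $\nu'<\nu$, with $\nu-\nu'\le N^{-2}$, such that $X(\nu)$ is feasible and $X(\nu')$ is not.

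Define the *penalty* of an item, additive over bundles, and the dual bound by
$$\rho(j,x)=\phi_j(\nu)-p_jU(x)+\nu x\ge0,\qquad \Lambda=\nu N+\sum_jn_j\phi_j(\nu).$$
Every plan satisfies
$$\operatorname{value}(X)=\Lambda+\nu\,(\operatorname{cost}(X)-N)-\rho(X).\tag{6}$$

Items of $X(\nu)$ have no penalty. As $\phi_j$ is nonincreasing, an item of $X(\nu')$ has penalty at most $(\nu-\nu')x\le1/N$.

Change $X(\nu)$ into $X(\nu')$ one item at a time. By (6), the first infeasible plan has value at least $\Lambda-1$. Its predecessor is feasible and has value at least $\Lambda-2$. Together with (6), this gives
$$\Lambda-2\le V_G\le\Lambda.\tag{7}$$

**Step 2: thinning.** Use the *bins* $[i\delta,(i+1)\delta)$ for values. For penalties, use the *thresholds* $(\delta/N)(1+\delta)^i$, $i\ge0$, up to the first that is at least 3.

Given a list of bundles with a common profile, consider each bin and each threshold $R$. Among the bundles with value in that bin and penalty at most $R$, keep one of least cost and one of greatest cost. The bundles kept form the *thinned* list.

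**Lemma 3.** *Let $X$ be a feasible plan of value at least $\Lambda-3$. Mark at most $N$ disjoint bundles in $X$, each equal to a member of the list. They can be replaced by members of the thinned list, each from the same bin as the original, so that the plan stays feasible and loses at most $5\delta$ in total.*

*Proof.* By (6), $\rho(X)\le3$. For a marked bundle of penalty $\rho$, take the least threshold $R\ge\rho$. Then $R\le(1+\delta)\rho+\delta/N$. Its two candidates are the bundles kept for its bin and this threshold, and their costs bracket its own. Any choice of candidates raises the total penalty by at most $3\delta+\delta=4\delta$.

Start with all the cheaper candidates, and switch to the dearer ones one at a time. Let $X'$ be the first plan costing at least as much as $X$. By (6), its value is at least $\operatorname{value}(X)-4\delta$.

If $X'$ is the initial plan, it costs exactly as much as $X$ and we take it. Otherwise take its predecessor. That plan is feasible, and its value is within $\delta$ of that of $X'$. ∎

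Let $\mathcal I_j$ be the thinned list of all single items of class $j$. It can be calculated without enumerating $G$. By monotonicity, each bin corresponds to an interval of $G$, found by binary search. One call to $H$ gives the least penalty on any subinterval. Further binary searches therefore find the first and last points with penalty at most $R$.

By (7) and $f+1$ applications of Lemma 3, some feasible plan uses only items from the lists $\mathcal I_j$ and has value at least $V_G-5\delta(f+1)$.

**Step 3: doubling.** Start with $k=f$ and the list containing only the empty bundle. Then, for $k=f-1,\dots,0$, perform the following *stages*.

1. Replace the list by all sums of two of its members, repetition allowed.
2. For each $j$ in turn with $\lfloor n_j/2^k\rfloor$ odd, replace the list by all sums of a member and an item of $\mathcal I_j$. Each such $j$ is a separate stage.

End every stage by discarding the bundles whose value differs from $\Lambda/2^k$ by more than $W$, and then thinning.

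There are at most $E$ stages. Each thinned list has $O(W\delta^{-2}\log(3N/\delta))$ members, stored as multiplicity vectors over the lists $\mathcal I_j$. The effort is thus polynomial.

Since $n_j<2^f$, the profile after the stages for $k$ is $(\lfloor n_j/2^k\rfloor)_j$. During those stages, the profile $(a_j)$ satisfies
$$0\le n_j-2^ka_j<2^{k+1}.\tag{8}$$

We claim that after $e$ stages there is a feasible plan of value at least $V_G-5\delta(f+1+e)$ that consists of:

- $2^k$ members of the current list, repetition allowed, whose values lie in an interval of length $2e$;
- leftover items from the lists $\mathcal I_j$.

Step 2 gives the case $e=0$. By (7) and the choice of $\delta$, the stated value is always at least $\Lambda-3$.

At a doubling stage, order the bundles of the plan by value. Pair the first with the last, the second with the second last, and so on. The difference of two pair sums is a sum of two differences of opposite signs, so the spread of values does not grow. At a stage that adds class $j$, attach one leftover item of that class to each bundle. There are enough such items, and the spread grows by at most 1.

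In either case, (8) shows that the leftover items have total value at most $2^{k+1}(f+1)$. The whole plan has value in $[\Lambda-3,\Lambda]$, so the mean value of its $2^k$ bundles is within $2f+5$ of $\Lambda/2^k$. Their spread is at most $2E$. Hence none of them is discarded.

Now apply Lemma 3. It loses at most $5\delta$ and increases the spread by at most $2\delta\le1$. This proves the claim.

At the end $k=0$ and there are no leftover items. The best feasible member of the final list therefore has value at least $V_G-\varepsilon/3$.

**Step 4: lowering the rank.** Sort this plan, working with multiplicities. Its number $P$ of types is polynomially bounded. Choose the least $M\ge2$ and the least $k_0\ge3$ with
$$72M2^{-M}\le\varepsilon/3,\qquad 32Pk_02^{-k_0}\le\varepsilon/3.$$

Apply Reductions A and B as in Section 5.2, but never to more than $k_0$ types or pairs at once. There are at most $P$ steps. Those affected by this cap lose at most $\varepsilon/3$ in total, and by (4) so do the others. Since $2^{k_0}$ is polynomially bounded, the three sets can be found by listing and sorting.

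The walk in Lemma 2 need not be performed. Its proof shows that any integers $\alpha,\beta$ satisfying (3) will do, provided $\mu+\alpha z-\beta z'$ is nonnegative and has a zero coordinate. It also shows that such integers exist. For each coordinate $i$, the integer solutions of $\mu_i+\alpha z_i-\beta z_i'=0$, if any, form an explicit one-parameter arithmetic progression. The remaining conditions are linear inequalities in that parameter, so a solution is found directly. In the cases where only one exchange is used, the number of repetitions is the least multiplicity that it decreases.

The resulting sorted plan has rank at most $M$, at most $2M$ splits, and value at least $V_G-\varepsilon$. Lemma 1 completes the proof. ∎

### 6.2 The limit of efficient calculation

Unless P = NP, the dependence on $1/\varepsilon$ cannot be improved to a polynomial in $\log(1/\varepsilon)$.

**Theorem 4.** *Fix a rational $p\in(1/2,1)$ and $\gamma>0$. Given $f$ in unary and a nondecreasing rational step function $U$, it is NP-hard to approximate $V$ within $2^{-f^\gamma}p^f\Delta$.*

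*Proof.* We use the standard digit encoding of subset sum as change-making (compare [16]). Given positive integers $h_1,\dots,h_k$ and a target $h$, put $Z=1+k(h+\sum_ih_i)$ and
$$S=\{Z^{k+1}+Z^i,\ Z^{k+1}+Z^i+h_i:\ 1\le i\le k\},\qquad T=kZ^{k+1}+\sum_{i=1}^kZ^i+h.$$
An expression of $T$ as a sum of members of $S$ has at most $k$ terms, so there are no carries in base $Z$. It must then use exactly one term for each $i$. Such an expression exists precisely when some subset of the $h_i$ sums to $h$.

Apply the construction of Section 5.3 with $J=1$, $\eta=0$ and $f\ge k$, so that $\Delta=A$. By (5), the least defect is zero if the subset exists, and at least $\theta/2$ otherwise. Thus $V=p^fA+p_1T$ in the first case, and $V$ is smaller by at least $p_1\theta/2$ in the second.

Choose $f$, polynomially bounded in the input length, with $2^{-f^\gamma}<\theta q/(4pA)$. The permitted error is then less than half this gap. ∎

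With a fixed number of concave pieces, the exact optimum is accessible.

**Proposition 5.** *Let $p$ be rational. Let $U$ be right-continuous, piecewise linear with rational data, and concave on each of $K$ given intervals $I_1<\dots<I_K$ partitioning $[0,N]$. For fixed $K$, an exactly optimal strategy can be found in time polynomial in $f$ and the input length.*

*Proof.* Extend $U|_{I_k}$ continuously to a function $U_k$ on the closure of $I_k$. Then $U_k\le U$ there. Introduce a real variable $\mu_{jka}\ge0$ for each class $j$, each $k$, and each breakpoint or endpoint $a$ of $U_k$. Maximize $\sum p_jU_k(a)\mu_{jka}$ subject to
$$\sum_{k,a}\mu_{jka}=n_j\ \text{ for all }j,\qquad \sum_{j,k,a} a\,\mu_{jka}\le N,\qquad \sum_{j,a}\mu_{jka}\in\mathbb Z\ \text{ for all }k.$$
Every feasible plan gives a solution of equal value, by writing each wealth as a convex combination of adjacent breakpoints.

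Conversely, take a solution. Lay its masses along $[0,N]$ in decreasing lexicographic order of $(k,a)$. Reassign the first $n_0$ units to class 0, the next $n_1$ to class 1, and so on. By the rearrangement inequality, the objective does not fall.

The mass of each pair $(j,k)$ is now an integer, being the overlap of two intervals with integer endpoints. Give that many items of class $j$ the corresponding mean wealth. By concavity, this feasible plan has value at least the objective.

Lenstra [17] proved that rational mixed-integer linear programs with a fixed number of integer variables are solvable in polynomial time. Ours has $K$. Sorting the resulting plan and applying Lemma 1 gives the strategy. ∎

## 7 Conclusion

Concavity is what allows a single recombining tree to be optimal. With $K$ concave pieces, $K$ trees joined along at most $K-1$ paths are enough. With no regularity at all, allowing $M$ final wealths per head count leaves a worst-case loss of $p^f2^{-M+O(\log M)}\Delta$. An error of $p^f\Delta$ divided by any polynomial in $f$ can be reached efficiently, while division by $2^{f^\gamma}$ is NP-hard.

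For fixed $p$, the two bounds in Theorem 1(b) differ by a factor of order $M$. That factor is not determined here.
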